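# The Optimal Subsample Size for High-dimensional Ridge Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to absolute constants, how many reweighted features are needed to reproduce the ridge estimator with relative error $\epsilon$. Let $\sigma_j$ be the singular values of the design matrix, $\mu_j=\sigma_j^2/(\sigma_j^2+\lambda)$ and $d_\lambda=\sum_j\mu_j$. For $q$ responses, with $q$ at most the rank, the answer is $d_\lambda+\sum_j\min\{q,\mu_j^2/\epsilon^2\}$. A polynomial-time balanced subsampling algorithm attains this size, and a matching lower bound holds for every spectrum with $\sigma_1^2\ge2\epsilon\lambda$ and every $\epsilon\le1/2$. For one response the size is $O(d_\lambda/\epsilon)$, whereas the earlier rank-free bounds have order $d_\lambda/\epsilon^2$ or more. We also give a two step algorithm that does not compute the full estimator, and a design of optimal size that does not use the response.

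## 1. Introduction

Consider the linear model $y=A\beta+\upsilon$ with $A\in\mathbb R^{n\times p}$ of rank $\rho\ge1$ and $p>n$. For $\lambda>0$, the ridge estimator [1] has the dual form
$$\hat\beta_{rls}=A^T(AA^T+\lambda I)^{-1}y .$$
Feature subsampling builds the Gram matrix from a few rescaled columns $AS$. The matrix $SS^T$ is then a diagonal matrix $W_w=\operatorname{diag}(w)$ with $w\ge0$, and the estimator becomes
$$\hat\beta(w)=A^T(AW_wA^T+\lambda I)^{-1}y. \tag{1.1}$$
We ask how small the number $\|w\|_0$ of retained features can be if
$$\|\hat\beta(w)-\hat\beta_{rls}\|_2\le\epsilon\|\hat\beta_{rls}\|_2. \tag{1.2}$$

Chen et al. [2] obtained a guarantee of this form for random projections. Chowdhury et al. [3] proved (1.2) with $O(\rho\epsilon^{-2}\log\rho)$ columns drawn by leverage scores. Using ridge leverage scores, they replaced $\rho$ by the effective dimension $d_\lambda$, at the cost of an additive error.

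Li and Niu [4] then derived the L-optimal probabilities $\pi_i\propto|\hat\beta_{rls(i)}|\,\|A_i\|_2$. Their Theorem 2.3 gives (1.2) with probability $1-\delta$ from
$$r\ge\frac{32\kappa\rho}{3\epsilon^2}\ln\frac{4\rho}{\delta} \tag{1.3}$$
independent draws, and their Theorem 3.2 is an iterated version. The factor $\kappa\ge1$ comes from assuming that $\|A_i\|_2$ and $|\hat\beta_{rls(i)}|$ are both comparable to the square root of the $i$-th leverage score. This assumption fails if a nonzero column has coefficient zero.

For oblivious sparse sketches, Kacham and Woodruff [5] reached the size $O(n\log n+n/\epsilon^2)$. Recently, Ma et al. [6] proved (1.2) in mean square, together with its iterated version, with
$$r\ge(1+\sigma_1^2/\lambda)^2\,d_\lambda/\epsilon^2 \tag{1.4}$$
sampled columns. They can trade the first factor for logarithmic oversampling. They also give residual-aware probabilities, which lower the variance but keep the order $\epsilon^{-2}$.

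Deterministic selection has been studied too. Spectral sparsification [7] was applied to ridge features in [8]. Its stable rank version [9], applied to $[A^T(AA^T+\lambda I)^{-1/2},\ \hat\beta_{rls}/\|\hat\beta_{rls}\|_2]$, yields (1.2) with $O((1+d_\lambda)/\epsilon^2)$ columns. Carathéodory's theorem gives an exact answer with $\rho$ columns, as in the theory of accurate coresets [10]. The coresets of size $O(d_\lambda/\epsilon)$ in [11] address a different question: they select observations, and their $\epsilon$ is an error in the objective, which is quadratic in the error of the solution. Thus the best general bound we know for (1.2) has order $\min\{\rho,(1+d_\lambda)/\epsilon^2\}$.

We show that the correct order, for $q$ responses sharing one subsample, is
$$\mathcal R_q(\epsilon)=d_\lambda+\sum_{j=1}^{\rho}\min\Big\{q,\frac{\mu_j^2}{\epsilon^2}\Big\},\qquad \mu_j=\frac{\sigma_j^2}{\sigma_j^2+\lambda},\qquad d_\lambda=\sum_{j=1}^\rho\mu_j. \tag{1.5}$$
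For $\epsilon\le1$ we have $\mathcal R_1(\epsilon)\le2\min\{\rho,d_\lambda/\epsilon\}$. Compared with (1.3), the assumption, the logarithm and the failure probability disappear, $d_\lambda$ replaces $\rho$, and $\epsilon^{-1}$ replaces $\epsilon^{-2}$. The estimator (1.1) is unchanged, but its columns are chosen dependently. We show that independent draws cannot attain this size.

Several ingredients come from earlier work. Exact linear constraints on a sample are the basis of balanced sampling [12]. Sparsification by repeated partial coloring is due to Reis and Rothvoss [13]; linear constraints were added in [14], and our walk follows the pattern of [15, 16]. The final correction of the weights is a variant of the debiasing of Niu et al. [17]. Upper and lower bounds in terms of spectral tail sums are known for the linear problems of sampling recovery and quadrature [18, 19, 20].

The additional difficulty here is that (1.1) is nonlinear in $w$. The usual perturbation bound leaves a second order term of size $d_\lambda/r$, which can be far larger than the optimal error. We cancel its diagonal part exactly and control its off-diagonal part during the walk.

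Section 2 gives the algorithm, its error bound and the lower bound. Section 3 treats the two step and iterative algorithms, and Section 4 evaluates (1.5) on examples. The proofs are in the appendices.

We write $G_i$ and $G^i$ for the $i$-th column and row of a matrix $G$. The thin SVD is $A=U\Sigma V^T$, with $\sigma_1\ge\dots\ge\sigma_\rho>0$ and $V=[v_1,\dots,v_\rho]$. For a response matrix $Y\in\mathbb R^{n\times q}$, put
$$M=AA^T+\lambda I,\quad M_w=AW_wA^T+\lambda I,\quad B=A^TM^{-1}Y,\quad \hat B(w)=A^TM_w^{-1}Y .$$
The multi-response form of (1.2) is
$$\|\hat B(w)-B\|_F\le\epsilon\|B\|_F. \tag{1.6}$$
The letter $C$ and the symbol $O(\cdot)$ refer to absolute constants. Running times count exact real arithmetic operations, with spectral decompositions and Gaussian draws allowed.

## 2. Optimal Subsampling

### 2.1. Algorithm and Balanced Weights

Dividing $A$ and $Y$ by $\sqrt\lambda$ reduces the problem to $\lambda=1$ without changing $B$, $\hat B(w)$ or $\mu_j$. If $B=0$, then $A^TY=0$ and $w=0$ is exact. In describing the algorithm we therefore assume $\lambda=1$ and $\|B\|_F=1$.

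Fix $k\in\{0,\dots,\rho\}$, the number of directions to be balanced exactly. Let $K=\max\{k,\#\{j:\sigma_j>1\}\}$ and
$$\tau=\sum_{j>k}\mu_j^2,\qquad P=\sum_{j>k}\mu_jv_jv_j^T,\qquad T=\sum_{j>K}\sigma_j^2v_jv_j^T .$$
Write $t_i=T_{ii}$, and let $T^\circ$ be $T$ with its diagonal set to zero. We have $\sigma_j^2\le2\mu_j$ when $\sigma_j\le1$, and $1<2\mu_j$ otherwise. Hence
$$0\le t_i\le1,\qquad \|T\|_F^2\le4\tau,\qquad K+\operatorname{tr}T\le k+2d_\lambda. \tag{2.1}$$

A vector $u\ge0$ is called *balanced* if $t_i(u_i-1)\le1/2$ for all $i$ and
$$v_j^T(W_u-I)B=0\ \ (j\le k),\quad \sum_iu_it_i=\operatorname{tr}T,\quad \sum_iu_i\|B^i\|_2^2=1,\quad \sum_iu_i\|P_i\|_2^2=\tau. \tag{2.2}$$
The all-ones vector $\mathbf 1$ is balanced. With $G(u)=T^\circ(W_u-I)B$, we attach to feature $i$ the four scores
$$u_it_i,\qquad u_i\|B^i\|_2^2,\qquad u_i\sum_ju_j(T^\circ_{ij})^2,\qquad u_i\|G(u)^i\|_2^2. \tag{2.3}$$

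**Algorithm 1** (Balanced subsampling for ridge regression).

*Input:* $A$, $Y$, $\lambda$, the integer $k$ and the size $r$.

1. Set $u=\mathbf 1$.
2. While $N=\|u\|_0>r$, perform the following round.
   - Let $J$ consist of those $i$ with $u_i>0$ for which each score in (2.3) is at most $8/N$ times the sum of that score over all features.
   - Compute $\xi\in[-1,1]^J$ by the walk of Lemma A.1, with the data specified in the proof of Lemma A.2.
   - Replace $u_i$ by $u_i(1+\xi_i)$ for $i\in J$.
3. Set $w_i=\dfrac{u_i}{1-t_i(u_i-1)}$ for all $i$.

*Output:* $w$ and $\hat B(w)$.

Each round preserves (2.2) and removes at least one eighth of the remaining features. Step 3 compensates for the effect of each retained feature on its own coefficient.

### 2.2. Error Analysis and Optimality

**Theorem 2.1.** *There is an absolute constant $C$ with the following property. Let $A$, $Y$ and $\lambda>0$ be arbitrary with $B\ne0$, let $0\le k\le\rho$, and let $r\ge C(1+d_\lambda+kq)$. Algorithm 1 runs in expected polynomial time. Its output always satisfies $w\ge0$, $\|w\|_0\le r$ and*
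$$\|\hat B(w)-B\|_F^2\le\frac Cr\Big(\sum_{j>k}\mu_j^2\Big)\|B\|_F^2, \tag{2.4}$$
$$M_w\succeq\tfrac14M,\qquad \|W_w^{1/2}B\|_F^2\le2\|B\|_F^2. \tag{2.5}$$
*In particular, (1.6) holds for the choice*
$$k=\#\{j:\mu_j^2>q\epsilon^2\},\qquad r=\lceil C(1+\mathcal R_q(\epsilon))\rceil. \tag{2.6}$$

To state the converse, fix $\sigma_1,\dots,\sigma_\rho$, $\lambda$, $q$ and $\epsilon$. Let $r^*$ be the least integer such that, for every $A$ with these nonzero singular values and every $Y$ with $q$ columns, some $w\ge0$ with $\|w\|_0\le r^*$ satisfies (1.6). The weights may depend on $A$ and $Y$ in any way.

**Theorem 2.2.** *If $0<\epsilon\le1/2$, $1\le q\le\rho$ and $\sigma_1^2\ge2\epsilon\lambda$, then*
$$\tfrac1{904}\,\mathcal R_q(\epsilon)\le r^*\le C\,\mathcal R_q(\epsilon).$$

**Remark 2.1.** The condition on $\sigma_1$ is necessary up to the factor 2. Indeed, $\hat B(0)-B=A^TAB/\lambda$, so $r^*=0$ when $\sigma_1^2\le\epsilon\lambda$.

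In the sampling scheme of [3, 4, 6], $w_i=N_i/(r\pi_i)$, where $N_i$ counts the occurrences of $i$ in $r$ independent draws from $\pi$. No choice of $\pi$ avoids the order $\epsilon^{-2}$ in general.

**Proposition 2.1.** *For every $n\ge4$ there is an instance with $d_\lambda=n/2$ on which this scheme satisfies, for all $\pi$ and $r$,*
$$\mathrm E\|\hat\beta(w)-\hat\beta_{rls}\|_2^2\ge\min\Big\{\frac18,\frac{d_\lambda}{64r}\Big\}\|\hat\beta_{rls}\|_2^2 .$$

## 3. Two Step and Iterative Algorithms

Like the optimal probabilities of [4], Algorithm 1 uses the full estimator. One way to avoid this is to run it on a pilot sample. Let $\ell_i=A_i^TM^{-1}A_i$ be the ridge leverage scores, whose sum is $d_\lambda$. Only constant factor approximations are needed; see [21] for their fast computation.

**Algorithm 2** (Two step balanced subsampling).

*Input:* $A$, $Y$, $\lambda$, $\epsilon$, the pilot size $r_0$, and probabilities $\pi_i\ge\ell_i/(2d_\lambda)$.

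*Step 1.* Draw $i_1,\dots,i_{r_0}$ independently from $\pi$. Let $S_0$ have columns $e_{i_t}/\sqrt{r_0\pi_{i_t}}$, and put $\tilde A=AS_0$.

*Step 2.* Apply Algorithm 1 to $(\tilde A,Y)$, with (2.6) evaluated at the singular values of $\tilde A$. Call the result $\tilde w$. If $\tilde A^TY=0$, take $\tilde w=0$.

*Output:* the vector $w$ defined by $W_w=S_0W_{\tilde w}S_0^T$.

**Theorem 3.1.** *Let $0<\epsilon\le1$ and $r_0\ge20(1+d_\lambda)\epsilon^{-2}\ln(100n)$. With probability at least $0.9$, Algorithm 2 returns $w$ with*
$$\|w\|_0\le C(1+\mathcal R_q(\epsilon)),\qquad \|\hat B(w)-B\|_F\le C\epsilon\|B\|_F .$$

**Remark 3.1.** Step 2 needs only $\tilde A^T\tilde A$ and $\tilde A^TY$. Its expected cost is $O(nr_0(r_0+q))+\operatorname{poly}(r_0,q)$, independently of $p$. The gain over the pilot is in the number of retained features. We do not claim a faster solver for a single ridge problem.

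A second way is to use a design that does not depend on the response at all.

**Theorem 3.2.** *Given $A$, $\lambda$ and $\epsilon>0$, one can compute in expected polynomial time a list of nonnegative weight vectors, each with at most $C(1+\mathcal R_\rho(\epsilon))$ nonzero entries, such that a uniformly random member $w$ satisfies*
$$\mathrm E\|\hat\beta(w)-\hat\beta_{rls}\|_2^2\le\epsilon^2\|\hat\beta_{rls}\|_2^2\quad\text{for every }y. \tag{3.1}$$
*For independent members $w^{(1)},w^{(2)},\dots$, the iteration $z_0=0$, $z_t=z_{t-1}+M_{w^{(t)}}^{-1}(y-Mz_{t-1})$ satisfies*
$$\mathrm E\|A^Tz_t-\hat\beta_{rls}\|_2^2\le\epsilon^{2t}\|\hat\beta_{rls}\|_2^2. \tag{3.2}$$
*Conversely, suppose $\epsilon\le1/2$ and $\sigma_1^2\ge2\epsilon\lambda$. For some matrix with the same singular values, every distribution satisfying (3.1) must use a vector with $\|w\|_0\ge\mathcal R_\rho(\epsilon)/904$.*

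**Remark 3.2.** The iteration is that of [3, 4, 5, 6]. Since $\mathcal R_\rho(\epsilon)\le d_\lambda+\epsilon^{-2}\sum_j\mu_j^2$, the theorem removes the factor $(1+\sigma_1^2/\lambda)^2$ from (1.4) without adding a logarithm. It also lowers the coefficient of $\epsilon^{-2}$ from $\sum_j\mu_j$ to $\sum_j\mu_j^2$.

## 4. Examples

The constants in our upper bounds are large and have not been optimized, so we compare orders and report no numerical experiments. Take $q=1$, $\epsilon<1/2$ and an integer $D\ge1$.

**Example 1 (polynomial decay).** Let $\sigma_j^2=\lambda(D/j)^\alpha$ with a fixed $\alpha>1$, and let $\rho\ge D\epsilon^{-2}$. Then $d_\lambda\asymp D$ and $\mathcal R_1(\epsilon)\asymp D\epsilon^{-1/\alpha}$, with constants depending on $\alpha$. The best earlier bound in Section 1 has order $D\epsilon^{-2}$.

**Example 2 (spikes and a flat tail).** Let $\sigma_D^2\ge\lambda$, and let $\mu_j=D/(\rho-D)$ for $j>D$, where $\rho-D\ge D\epsilon^{-2}$. Then $\mathcal R_1(\epsilon)\le4D$. The earlier bound again has order $D\epsilon^{-2}$.

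**Example 3 (the worst case).** If every $\mu_j$ equals $2\epsilon$, then $\mathcal R_1(\epsilon)\ge\rho=d_\lambda/(2\epsilon)$. So the order $d_\lambda/\epsilon$ cannot be improved as a function of $d_\lambda$ and $\epsilon$ alone.

## Appendix A. Proof of Theorem 2.1

We need two lemmas. The first is a partial coloring result. Its main feature is that the bound for forms with zero diagonal involves $\sqrt m$ rather than $\sqrt N$.

**Lemma A.1.** *Let $m\ge1$ and $N\ge2^{10}m$ be integers. Suppose we are given*

- *vectors $a_1,\dots,a_N$ such that $D=\sum_ia_ia_i^T\preceq I$ and $\operatorname{tr}D\le m$;*
- *a subspace $\mathcal L\subseteq\mathbb R^N$ of codimension at most $m$;*
- *positive semidefinite matrices $Q_1,Q_2$ and symmetric matrices $Q_3,Q_4$ with zero diagonal, all of size $N\times N$.*

*In expected polynomial time one can find $\xi\in\mathcal L\cap[-1,1]^N$, with at least $N/4$ entries equal to $-1$, such that*
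$$\sum_i\xi_ia_ia_i^T\succeq-2^{10}\sqrt{m/N}\,I,$$
$$\xi^TQ_c\xi\le2^8\operatorname{tr}Q_c\ \ (c=1,2),\qquad|\xi^TQ_c\xi|\le2^{10}\sqrt m\,\|Q_c\|_F\ \ (c=3,4).$$

*Proof.* Put $\theta=2^9\sqrt{m/N}$ and $E(\xi)=\theta^{-1}\sum_i\xi_ia_ia_i^T$. For $\ell\ge0$, let $F=\ell D+E(\xi)$. Whenever $I+F\succ0$, define
$$R=(I+F)^{-1},\qquad f(\xi,\ell)=m\ell+\operatorname{tr}F-\ln\det(I+F).$$
Since $x\ge\ln(1+x)$, we have $f\ge m\ell$. Start from $\xi=0$ and $\ell=0$, where $f=0$. As long as more than $N/4$ entries of $\xi$ lie in $(-1,1)$, make one of the following two moves.

*Move (a): $s=\operatorname{tr}(RD)>8m$.* Increase $\ell$ by $1/s$. Because $D\preceq s(I+F)$, the resolvent stays above half its initial value during this increase. Thus $\partial_\ell f\le2m-s/2\le-s/4$ throughout, and $f$ drops by at least $1/4$.

*Move (b): $\operatorname{tr}(RD)\le8m$.* The numbers $\alpha_i=a_i^TRa_i$ sum to at most $8m$. Hence the set
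$$\mathcal I=\{i:|\xi_i|<1,\ \alpha_i\le64m/N\}$$
has at least $N/8$ elements. Let $\mathcal H$ consist of the vectors in $\mathcal L$ that are supported on $\mathcal I$ and orthogonal to $\mathbf 1,\ \xi,\ \nabla_\xi f,\ Q_1\xi,\dots,Q_4\xi$. Its codimension in $\mathbb R^{\mathcal I}$ is at most $m+7\le8m$, so $\dim\mathcal H\ge N/16\ge64$.

Let $g$ be a standard Gaussian vector in $\mathcal H$. Its covariance is $\Pi_{\mathcal I}-\Pi'$, where $\Pi_{\mathcal I}$ is the coordinate projection and $\Pi'$ is an orthogonal projection of rank at most $8m$. For any $Q\succeq0$ it follows that $\mathrm E\,g^TQg\le\sum_{i\in\mathcal I}Q_{ii}$. This applies to $Q_1$, $Q_2$ and the form $\Gamma(g)=\|R^{1/2}E(g)R^{1/2}\|_F^2$, for which it gives
$$\mathrm E\,\Gamma(g)\le\theta^{-2}\sum_{i\in\mathcal I}\alpha_i^2\le\frac{512m^2}{N\theta^2}=\frac m{512}.$$
For $c=3,4$, the zero diagonal gives
$$|\mathrm E\,g^TQ_cg|=|\operatorname{tr}(Q_c\Pi')|\le\sqrt{8m}\,\|Q_c\|_F .$$
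Also $\operatorname{Var}(g^TQ_cg)\le2\|Q_c\|_F^2$. Therefore $\mathrm E|g^TQ_cg|\le4\sqrt m\|Q_c\|_F$.

By Markov's inequality, each of these five quantities exceeds eight times its bound with probability at most $1/8$. By Chebyshev's inequality, $\|g\|_2^2<N/32$ with probability at most $1/8$. So, with probability at least $1/4$, the unit vector $h=g/\|g\|_2$ satisfies
$$\Gamma(h)\le\frac m{2N},\quad h^TQ_ch\le\frac{2^8\operatorname{tr}Q_c}N\ (c=1,2),\quad|h^TQ_ch|\le\frac{2^{10}\sqrt m\|Q_c\|_F}N\ (c=3,4). \tag{A.1}$$
Redraw $g$ until (A.1) holds. Then replace $\xi$ by $\xi+th$, where $t$ is the largest number in $(0,1]$ that keeps the vector in the cube.

The matrix $\Delta=tR^{1/2}E(h)R^{1/2}$ has $\|\Delta\|_F\le1/2$, so $I+F$ remains positive definite. Orthogonality to $\nabla_\xi f$ means that $\operatorname{tr}E(h)=\operatorname{tr}(RE(h))$. Since $x-\ln(1+x)\le x^2$ for $x\ge-1/2$, the change in $f$ is
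$$\operatorname{tr}\Delta-\ln\det(I+\Delta)\le\|\Delta\|_F^2\le\frac{t^2m}{2N}.$$
Moreover, $\|\xi\|_2^2$ grows by exactly $t^2$, and $\xi^TQ_c\xi$ changes by exactly $t^2h^TQ_ch$.

*Termination.* The squared step lengths sum to at most $N$. A move (b) with $t<1$ fixes a new entry at $\pm1$, so there are at most $2N$ moves (b). Together they increase $f$ by at most $m/2$. As $f\ge0$, there are at most $2m$ moves (a).

At the end, $m\ell\le f\le m/2$. Thus $I+F\succ0$ gives $E(\xi)\succeq-\frac32I$, which implies the spectral bound. Summing (A.1) with weights $t^2$ gives the four quadratic bounds.

Finally, let $n_-$ count the entries equal to $-1$, and let $n_0\le N/4$ count those in $(-1,1)$. Then $0=\mathbf 1^T\xi\ge N-2n_--2n_0$, so $n_-\ge N/4$. ∎

For the rest of this appendix, $\lambda=1$ and $\|B\|_F=1$. Put $m=kq+\lceil2d_\lambda\rceil+6$, $C_1=2^{14}$ and
$$\mathcal E(u)=\|P(W_u-I)B\|_F^2,\qquad\Phi(u)=\sum_{i,j}u_iu_j(T^\circ_{ij})^2,\qquad\Psi(u)=\sum_iu_i\|G(u)^i\|_2^2 .$$

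**Lemma A.2.** *Let $u$ be balanced with $N=\|u\|_0\ge2^{11}m$, and put $\eta=\sqrt{m/N}$. One round of Algorithm 1 produces a balanced $u'$ with $\|u'\|_0\le7N/8$ and*
$$M_{u'}\succeq(1-C_1\eta)M_u,\qquad\mathcal E(u')\le\mathcal E(u)+C_1\tau/N,$$
$$\Phi(u')\le(1+C_1\eta)\Phi(u),\qquad\Psi(u')\le(1+C_1\eta)\Psi(u)+C_1\Phi(u)/N .$$

*Proof.* Write $G,\Phi,\Psi$ for the values at $u$. The four scores in (2.3) have sums $\operatorname{tr}T$, $1$, $\Phi$ and $\Psi$. Each score excludes at most $N/8$ indices, so $|J|\ge N/2$.

Extend $\xi\in[-1,1]^J$ by zeros. Put $u_i'=u_i(1+\xi_i)$, $\Xi=\operatorname{diag}(u_i\xi_i)$ and $H=T^\circ\Xi B$, so that $G(u')=G+H$. Define symmetric matrices on $\mathbb R^J$ by
$$\xi^TQ_1\xi=\|P\Xi B\|_F^2,\qquad\xi^TQ_2\xi=\sum_iu_i\|H^i\|_2^2,$$
$$\xi^TQ_3\xi=\sum_{i,j}\xi_i\xi_ju_iu_j(T^\circ_{ij})^2,\qquad\xi^TQ_4\xi=2\sum_{i,j}\xi_i\xi_ju_iu_jT^\circ_{ij}\langle G^i,B^j\rangle .$$
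The first two are positive semidefinite, and the last two have zero diagonal. Expanding gives linear forms $l_1,l_2,l_3$ such that
$$\begin{aligned}
\mathcal E(u')&=\mathcal E(u)+l_1(\xi)+\xi^TQ_1\xi,\\
\Phi(u')&=\Phi+l_2(\xi)+\xi^TQ_3\xi,\\
\Psi(u')&=\sum_iu_i(1+\xi_i)\|G^i+H^i\|_2^2\le\Psi+l_3(\xi)+\xi^TQ_4\xi+2\xi^TQ_2\xi .
\end{aligned}\tag{A.2}$$
In the last line, $l_3(\xi)=\sum_iu_i(\xi_i\|G^i\|_2^2+2\langle G^i,H^i\rangle)$, and we used $1+\xi_i\le2$ in the term containing $\|H^i\|_2^2$.

The definition of $J$ and (2.2) give
$$\begin{aligned}
\operatorname{tr}Q_1&=\sum_{i\in J}u_i^2\|P_i\|_2^2\|B^i\|_2^2\le8\tau/N,\\
\operatorname{tr}Q_2&=\sum_{j\in J}u_j^2\|B^j\|_2^2\sum_iu_i(T_{ij}^\circ)^2\le8\Phi/N,\\
\|Q_3\|_F^2&\le\sum_{i\in J}\Big(u_i\sum_ju_j(T_{ij}^\circ)^2\Big)^2\le8\Phi^2/N,\\
\|Q_4\|_F^2&\le4\sum_{i,j\in J}u_iu_j(T_{ij}^\circ)^2\,\big(u_i\|G^i\|_2^2\big)\big(u_j\|B^j\|_2^2\big)\le256\,\Phi\Psi/N^2 .
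\end{aligned}\tag{A.3}$$

Next set $a_i=\sqrt{u_i}\,M_u^{-1/2}A_i$ for $i\in J$. Then $\sum_{i\in J}a_ia_i^T\preceq I-M_u^{-1}\preceq I$. The trace of $I-M_u^{-1}$ is the sum of $\gamma/(1+\gamma)$ over the eigenvalues $\gamma$ of $W_u^{1/2}A^TAW_u^{1/2}$. This matrix is $W_u^{1/2}TW_u^{1/2}$ plus a matrix of rank at most $K$. Weyl's inequality, (2.1) and (2.2) therefore give
$$\operatorname{tr}(I-M_u^{-1})\le K+\sum_iu_it_i\le m .$$

Let $\mathcal L$ be the subspace on which $l_1=l_2=l_3=0$ and $u'$ satisfies (2.2). It is defined by $kq+6\le m$ homogeneous equations. Apply Lemma A.1 to these data, with $|J|$ in place of $N$.

At least $|J|/4\ge N/8$ weights become zero. For $i\in J$ we have $t_iu_i'\le16m/N\le1/2$, and the other weights are unchanged. Hence $u'$ is balanced. The bound on $M_{u'}$ follows from
$$M_{u'}=M_u^{1/2}\Big(I+\sum_i\xi_ia_ia_i^T\Big)M_u^{1/2}.$$
The bounds on $\mathcal E$ and $\Phi$ follow from (A.2) and (A.3). In the same way,
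$$\Psi(u')\le\Psi+2^{14}\eta\sqrt{\Psi\cdot\Phi/N}+2^{12}\Phi/N,$$
and the last claim follows from $2\sqrt{xy}\le x+y$ and $\eta\le1$. ∎

**Proof of Theorem 2.1.** Take $C$ large enough that $r\ge(32C_1)^2m$. The support sizes at the starts of the rounds exceed $r$, and each is at most $7/8$ of the preceding one. So there are $O(\log p)$ rounds, and summing over them gives
$$\sum\frac1N\le\frac8r,\qquad C_1\sum\eta\le16C_1\sqrt{m/r}\le\frac12 .$$
Thus $\prod(1+C_1\eta)\le2$ and $\prod(1-C_1\eta)\ge1/2$. Initially $\mathcal E=\Psi=0$ and $\Phi\le4\tau$. By Lemma A.2, $\Phi\le8\tau$ throughout, and the final vector $u$ is balanced with
$$M_u\succeq\tfrac12M,\qquad\mathcal E(u)\le8C_1\tau/r,\qquad\Psi(u)\le128C_1\tau/r. \tag{A.4}$$
The denominators in step 3 lie in $[1/2,2]$. Hence $u/2\le w\le2u$, which gives $\|w\|_0\le r$ and (2.5).

It remains to prove (2.4). Put
$$X=(W_u-I)B,\quad\Pi=\sum_{j\le K}v_jv_j^T,\quad Z=M^{-1}Y,\quad Z'=Z-A(I-\Pi)X .$$
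Then $Y=Z+AB$ and $A^TZ'=B-TX$. The $i$-th row of $B-TX$ is $(1-t_i(u_i-1))B^i-G(u)^i$. By the definition of $w$,
$$W_wA^TZ'=W_uB-W_wG(u).$$
Consequently $Y-M_wZ'=-A\Pi X+AW_wG(u)$, and we obtain the exact identity
$$\hat B(w)-B=-TX-A^TM_w^{-1}A\,\Pi X+A^TM_w^{-1}AW_w\,G(u). \tag{A.5}$$

By (2.5), $\|M_w^{-1/2}A\|_2\le2$. Also $\|M_w^{-1/2}AW_w^{1/2}\|_2\le1$. Since $\sigma_j^2\le2\mu_j$ for $j>K$, we have $\|TX\|_F\le2\|PX\|_F$. Since $v_j^TX=0$ for $j\le k$ and $\mu_j>1/2$ for $k<j\le K$, we have $\|\Pi X\|_F\le2\|PX\|_F$. Thus (A.5) gives
$$\|\hat B(w)-B\|_F\le10\sqrt{\mathcal E(u)}+2\sqrt{2\Psi(u)},$$
and (2.4) follows from (A.4).

For the value of $k$ in (2.6), $\mathcal R_q(\epsilon)=d_\lambda+kq+\tau/\epsilon^2$. This proves the last assertion. ∎

## Appendix B. Proof of Theorem 2.2

Again let $\lambda=1$. Put $b=V^TB$, $\hat b=V^T\hat B(w)$, $\Delta=\hat b-b$ and $H=V^TW_wV$. Both $(H+\Sigma^{-2})\hat b$ and $(I+\Sigma^{-2})b$ equal $\Sigma^{-1}U^TY$. Hence every $b\in\mathbb R^{\rho\times q}$ arises from some $Y$, and
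$$\Delta=\Sigma^2(b-H\hat b)=-\operatorname{diag}(\mu)(H-I)\hat b=(H+\Sigma^{-2})^{-1}(I-H)b. \tag{B.1}$$
Condition (1.6) reads $\|\Delta\|_F\le\epsilon\|b\|_F$.

We specify hard instances by choosing $V$ and $b$ and setting $A=\Sigma V^T$. Zero columns can be appended to $A$ or $Y$ without affecting the arguments. Both lemmas below assume the hypotheses of Theorem 2.2.

**Lemma B.1.** *We have $d_\lambda\le8r^*$ and $\sum_j\min\{1,\mu_j^2/\epsilon^2\}\le10r^*$.*

*Proof.* For $b=e_1$, the vector $w=0$ has error $\sigma_1^2>\epsilon$. So $r^*\ge1$. Put $s=2r^*$ and $L=\lfloor(\rho-1)/s\rfloor$. If $L=0$, then $\rho\le s$ and both claims hold.

Otherwise, fix $a\in\{1,2\}$ and set
$$S_a=\sum_{l=1}^L\mu_{ls+1}^a,\qquad\omega_l=\mu_{ls+1}^a/S_a .$$
By monotonicity,
$$\sum_{j>s}\mu_j^a\le sS_a. \tag{B.2}$$

Take $L$ disjoint blocks of $s+1$ coordinates. Let $v_1$ be constant on block $l$, with value $\sqrt{\omega_l/(s+1)}$. Let $v_{(l-1)s+2},\dots,v_{ls+1}$ be an orthonormal basis of the vectors supported on block $l$ with sum zero. Any remaining $v_j$ are unit vectors on additional coordinates. Take $b=e_1$.

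Let $w\ge0$ satisfy (1.6) with $\|w\|_0\le r^*$. Put $x=W_wV\hat b$ and $\alpha=v_1^Tx$. By (B.1),
$$\Delta_1=\sigma_1^2(1-\alpha),\qquad\Delta_j=-\sigma_j^2v_j^Tx\quad(j\ge2).$$
As $|\Delta_1|\le\epsilon\le\sigma_1^2/2$, we get $\alpha\ge1/2$.

Let $x_{(l)}$ be the restriction of $x$ to block $l$. The vector $x$ has at most $s/2$ nonzero entries, so the Cauchy–Schwarz inequality gives
$$\alpha^2\le\frac12\sum_l\omega_l\|x_{(l)}\|_2^2,\qquad\|x_{(l)}\|_2^2-\frac{(\mathbf 1^Tx_{(l)})^2}{s+1}\ge\frac12\|x_{(l)}\|_2^2 .$$
The left side of the second inequality is the sum of $(v_j^Tx)^2$ over the basis of block $l$. Therefore
$$\sum_{j\ge2}\sigma_j^{2a}(v_j^Tx)^2\ge\frac12\sum_l\mu_{ls+1}^a\|x_{(l)}\|_2^2\ge S_a\alpha^2. \tag{B.3}$$

For $a=2$, the left side of (B.3) is at most $\epsilon^2$. Hence $S_2\le4\epsilon^2$, and (B.2) gives $\sum_j\min\{1,\mu_j^2/\epsilon^2\}\le5s$.

For $a=1$, nonnegativity of the weights gives
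$$0\le\hat b^TH\hat b=(e_1+\Delta)^TV^Tx=\alpha(1+\Delta_1)-\sum_{j\ge2}\sigma_j^2(v_j^Tx)^2\le\tfrac32\alpha-S_1\alpha^2 .$$
Hence $S_1\le3$, and (B.2) gives $d_\lambda\le4s$. ∎

**Lemma B.2.** *Let $q\ge2$ and $k_0=\#\{j:\mu_j\ge8\epsilon\}$. Then $\sum_{j\le k_0}\min\{q,\mu_j^2/\epsilon^2\}\le256r^*$.*

*Proof.* We may assume $k_0\ge1$, so that $\epsilon<1/8$. Put
$$s=\min\{q-1,\lfloor\rho/2\rfloor,\lfloor1/(8\epsilon^2)\rfloor\}\ge1,\qquad k=\min\{k_0,\lceil\rho/2\rceil\}.$$
Then $k+s\le\rho$ and $k\ge k_0/2$. For $j\le k$, let
$$n_j=\min\Big\{\frac{s+1}2,\frac{\mu_j^2}{64\epsilon^2}\Big\}\ge1,\qquad\omega_j=\frac{n_j}{n_1+\dots+n_k}.$$
Since $s+1\ge\min\{q/2,1/(8\epsilon^2)\}$, we have $n_j\ge\frac1{64}\min\{q,\mu_j^2/\epsilon^2\}$.

Take $k$ disjoint blocks of $s+1$ coordinates. Choose $F\in\mathbb R^{(s+1)\times s}$ with orthonormal columns orthogonal to $\mathbf 1$. For $j\le k$, let $v_j$ be the normalized indicator of block $j$. Let $[v_{k+1},\dots,v_{k+s}]$ equal $\sqrt{\omega_j}F$ on block $j$. The remaining singular vectors are unit vectors on additional coordinates. These vectors are orthonormal.

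Let $b$ have the $s+1\le q$ columns
$$\sum_{j\le k}\sqrt{\omega_j}e_j,\qquad e_{k+1}/\sqrt s,\ \dots,\ e_{k+s}/\sqrt s .$$
Then $\|b\|_F^2=2$. Let $w\ge0$ satisfy (1.6) with $\|w\|_0\le r^*$, so that
$$\|\Delta\|_F^2\le2\epsilon^2\le\frac1{4s}. \tag{B.4}$$

Fix $j\le k$, and let $w_{(j)}$ be the restriction of $w$ to block $j$. Row $j$ of $H$ vanishes except for its diagonal entry $h_j$ and the entries $g_j^T$ in columns $k+1,\dots,k+s$, where
$$h_j=\frac{\mathbf 1^Tw_{(j)}}{s+1},\qquad g_j=\sqrt{\frac{\omega_j}{s+1}}\,F^Tw_{(j)} .$$
Let $\Delta'$ consist of rows $k+1,\dots,k+s$ of $\Delta$. The second form of (B.1) gives
$$(1-\mu_j+\mu_jh_j)\Delta^j=-\mu_j\Big[\big((h_j-1)\sqrt{\omega_j},\ g_j^T/\sqrt s\big)+g_j^T\Delta'\Big].$$
By (B.4), $\|g_j^T\Delta'\|_2\le\|g_j\|_2/(2\sqrt s)$. Also $0<1-\mu_j+\mu_jh_j\le\max\{1,h_j\}$. Thus
$$\max\{1,h_j\}^2\,\|\Delta^j\|_2^2\ge\frac{\mu_j^2}4\Big(\omega_j(h_j-1)^2+\frac{\|g_j\|_2^2}s\Big). \tag{B.5}$$

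Suppose that $\|w_{(j)}\|_0\le n_j$. Then $\|w_{(j)}\|_2^2\ge(s+1)^2h_j^2/n_j$, and so
$$\|g_j\|_2^2=\frac{\omega_j}{s+1}\big(\|w_{(j)}\|_2^2-(s+1)h_j^2\big)\ge\frac{\omega_jh_j^2s}{2n_j}.$$
Insert this into (B.5), and use $n_j\ge1$ and $(h-1)^2+h^2\ge\frac12\max\{1,h\}^2$. We obtain
$$\|\Delta^j\|_2^2\ge\frac{\mu_j^2\omega_j}{16n_j}\ge4\epsilon^2\omega_j .$$

By (B.4), the blocks with $\|w_{(j)}\|_0\le n_j$ have total $\omega$-mass at most $1/2$. Counting the nonzero weights in the other blocks gives
$$r^*\ge\frac12\sum_{j\le k}n_j\ge\frac1{128}\sum_{j\le k}\min\Big\{q,\frac{\mu_j^2}{\epsilon^2}\Big\}\ge\frac1{256}\sum_{j\le k_0}\min\Big\{q,\frac{\mu_j^2}{\epsilon^2}\Big\}.$$
The last step uses monotonicity and $k\ge k_0/2$. ∎

**Proof of Theorem 2.2.** The hypotheses give $\mu_1\ge2\epsilon/(1+2\epsilon)\ge\epsilon$. Hence $\mathcal R_q(\epsilon)\ge1$, and Theorem 2.1 gives the upper bound.

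For $q=1$, the lower bound follows from Lemma B.1. For $q\ge2$ and $j>k_0$, we have $\min\{q,\mu_j^2/\epsilon^2\}\le64\min\{1,\mu_j^2/\epsilon^2\}$. The two lemmas then give $\mathcal R_q(\epsilon)\le(8+256+640)r^*=904r^*$. ∎

## Appendix C. Proof of Proposition 2.1

Take $A=\sqrt\lambda\,[I_n,0]$ and $y=2\sqrt\lambda\,\mathbf 1$. The first $n$ ridge coefficients equal 1, and the others vanish. The error in coordinate $j\le n$ is $\Delta_j=(1-w_j)/(1+w_j)$. At least $n/2$ of these coordinates have $\pi_j\le2/n\le1/2$. Fix one of them.

If $r\pi_j<1$, then $j$ is not drawn with probability $(1-\pi_j)^r\ge4^{-r\pi_j}\ge1/4$. Hence $\mathrm E\Delta_j^2\ge1/4$.

If $r\pi_j\ge1$, put $X=w_j-1$. Its variance $\nu=(1-\pi_j)/(r\pi_j)$ lies in $[n/(4r),1]$. The binomial fourth moment gives $\mathrm EX^4\le\nu/(r\pi_j)^2+3\nu^2\le4\nu$. By the Cauchy–Schwarz inequality,
$$\mathrm E\Delta_j^2=\mathrm E\frac{X^2}{(2+X)^2}\ge\frac{\nu^2}{\mathrm E[X^2(2+X)^2]}\ge\frac{\nu^2}{8\nu+2\mathrm EX^4}\ge\frac n{64r}.$$

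Summing over these coordinates and dividing by $\|\hat\beta_{rls}\|_2^2=n$ proves the claim. ∎

## Appendix D. Proof of Theorem 3.1

We use the following case of the matrix Chernoff bound.

**Lemma D.1** ([22, Theorem 1.1]). *Let $X_t$ be independent positive semidefinite $n\times n$ matrices with $\|X_t\|_2\le L$ and $\sum_t\mathrm EX_t=I$. Then $\|\sum_tX_t-I\|_2\le1/2$ with probability at least $1-2ne^{-1/(10L)}$.*

**Proof of Theorem 3.1.** The case $B=0$ is trivial, so assume $\lambda=1$ and $\|B\|_F=1$. Let $\Lambda=AA^T+\epsilon^2I\succeq\epsilon^2M$, and put
$$X_t=r_0^{-1}\Lambda^{-1/2}\big(A_{i_t}A_{i_t}^T/\pi_{i_t}+\epsilon^2I\big)\Lambda^{-1/2}.$$
These matrices have norm at most $(2d_\lambda\epsilon^{-2}+1)/r_0\le1/(10\ln(100n))$. By Lemma D.1, with probability at least $49/50$,
$$\tfrac12\Lambda\preceq\tilde A\tilde A^T+\epsilon^2I\preceq\tfrac32\Lambda. \tag{D.1}$$

A tilde will mark quantities defined from $\tilde A$. Concavity of $X\mapsto\operatorname{tr}(I-(I+X)^{-1})$ gives $\mathrm E\tilde d_\lambda\le d_\lambda$. Also $\mathrm E\|S_0^TB\|_F^2\le1$, and independence gives
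$$\mathrm E\|M^{-1/2}A(S_0S_0^T-I)B\|_F^2\le\frac1{r_0}\sum_{i:\pi_i>0}\frac{\ell_i\|B^i\|_2^2}{\pi_i}\le\frac{2d_\lambda}{r_0}\le\epsilon^2 .$$
With probability at least $1-1/50-3/40>0.9$, (D.1) holds and each of these three random quantities is at most 40 times its stated bound. We work on this event.

*Size.* Set $\sigma_j=\mu_j=0$ for $j>\rho$. By (D.1), $\tilde\sigma_j^2\le\frac32\sigma_j^2+\frac12\epsilon^2$. Therefore
$$\tilde\mu_j\le\tfrac32\mu_j+\tfrac12\epsilon^2\le\max\{3\mu_j,\epsilon^2\},\qquad\text{and so}\qquad\tilde\mu_j^2\le9\mu_j^2+\epsilon^2\tilde\mu_j .$$
It follows that $\tilde{\mathcal R}_q(\epsilon)\le9\mathcal R_q(\epsilon)+2\tilde d_\lambda\le89\mathcal R_q(\epsilon)$, which bounds $\|w\|_0$.

*Error of Step 1.* Put $Z=M^{-1}Y$ and $\tilde Z=\tilde M^{-1}Y$. By (D.1), $\tilde M\succeq M/2$. The identity $\tilde M(\tilde Z-Z)=A(I-S_0S_0^T)B$ then gives $\|\tilde M^{1/2}(\tilde Z-Z)\|_F=O(\epsilon)$. Hence
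$$\|A^T(\tilde Z-Z)\|_F=O(\epsilon),\qquad\|\tilde B\|_F\le\|S_0^TB\|_F+\|\tilde A^T(\tilde Z-Z)\|_F=O(1).$$

*Error of Step 2.* Put $\hat Z=M_w^{-1}Y$, and note that $M_w=\tilde AW_{\tilde w}\tilde A^T+I$. We have
$$M_w(\hat Z-\tilde Z)=\tilde A(I-W_{\tilde w})\tilde B .$$
If $\tilde B=0$, then $\hat Z=\tilde Z$. Otherwise, Theorem 2.1 gives $\|\tilde A^T(\hat Z-\tilde Z)\|_F\le\epsilon\|\tilde B\|_F$, and (2.5) gives
$$\|\hat Z-\tilde Z\|_F\le\|M_w^{-1/2}\tilde A(I-W_{\tilde w})\tilde B\|_F\le(2+\sqrt2)\|\tilde B\|_F .$$
By (D.1), $AA^T\preceq2\tilde A\tilde A^T+\epsilon^2I$. Thus $\|A^T(\hat Z-\tilde Z)\|_F=O(\epsilon)$.

Since $\hat B(w)-B=A^T(\hat Z-Z)$, the triangle inequality completes the proof. ∎

## Appendix E. Proof of Theorem 3.2

We use matrix multiplicative weights [23]. Assume $\lambda=1$ and put $\epsilon_1=\epsilon/\sqrt6$. By (B.1), $\Delta=L_wb$ for a $\rho\times\rho$ matrix $L_w$ that does not depend on the response.

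Let $\Omega\succeq0$ have trace 1. Apply Theorem 2.1 with $q=\rho$, accuracy $\epsilon_1$, and the artificial responses for which $b=(\Omega+I/\rho)^{1/2}$. The output has $O(1+\mathcal R_\rho(\epsilon))$ nonzero entries and satisfies
$$\operatorname{tr}\big(L_w^TL_w(\Omega+I/\rho)\big)\le2\epsilon_1^2 .$$
So $X=L_w^TL_w/(2\rho\epsilon_1^2)$ obeys $0\preceq X\preceq I$ and $\operatorname{tr}(\Omega X)\le1/\rho$.

Start from $F_0=0$. At step $t$, take $\Omega=e^{F_{t-1}}/\operatorname{tr}e^{F_{t-1}}$, add the resulting $w$ to the list, and set $F_t=F_{t-1}+X$. The Golden–Thompson inequality and $e^X\preceq I+2X$ give
$$\operatorname{tr}e^{F_t}\le\operatorname{tr}(e^{F_{t-1}}e^X)\le(1+2/\rho)\operatorname{tr}e^{F_{t-1}} .$$
After $N=\lceil\rho\ln(2\rho)\rceil$ steps, $\|F_N\|_2\le\ln\rho+2N/\rho\le3N/\rho$. The average of $L_w^TL_w$ over the list is therefore at most $6\epsilon_1^2I=\epsilon^2I$. This is (3.1).

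For the response $y-Mz_{t-1}$, the exact ridge solution is $\hat\beta_{rls}-A^Tz_{t-1}$ and the subsampled solution is $A^T(z_t-z_{t-1})$. Applying (3.1) conditionally on $z_{t-1}$ and iterating gives (3.2).

Finally, suppose a distribution satisfies (3.1) for $A$, and let $Y$ have $\rho$ columns. Summing (3.1) over these columns shows that (1.6) holds with positive probability. By Theorem 2.2 with $q=\rho$, there is a pair $(A,Y)$ with the prescribed singular values for which every such $w$ has at least $\mathcal R_\rho(\epsilon)/904$ nonzero entries. ∎
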